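# Local convergence of Douglas-Rachford down to the information-theoretic limit of real phase retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fixed signal in $\mathbb R^n$ is determined, up to sign, by the magnitudes of $m\ge n+1$ real Gaussian measurements. We prove that for every fixed ratio $m/n>1$, with high probability, the unmodified RRR and HIO algorithms recover it exactly from every starting point within a constant relative distance of the solution. For ratios below 2, we prove that alternating projections and projected gradient descent on the amplitude loss, with step size at most one, fail from every such point unless all its signs are already correct. Locally, Douglas-Rachford therefore needs half as many measurements. More precisely, when $m-n\gtrsim\log^2m$, RRR and HIO succeed in polynomial time throughout a ball of relative radius $(1-n/m)^{3/2}$, up to logarithmic factors, and the exponent $3/2$ cannot be improved.**

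***Index Terms*—phase retrieval, Douglas-Rachford, gradient descent, sample complexity**

## I. Introduction

In phase retrieval one observes $b=|Ax^*|$ and seeks $x^*$. Most of the theory concerns gradient methods, while practitioners use relatives of the Douglas-Rachford algorithm, such as Hybrid Input-Output (HIO) [11] and Relaxed-Reflect-Reflect (RRR) [9]. In experiments on random instances, RRR keeps working near the information-theoretic limit, where its competitors do not [10]. We know of no theorem establishing such an advantage.

Levin and Bendory [14] showed that for real data RRR follows the gradient of a piecewise quadratic function. They deduced that it converges from within distance $\min_i b_i$ of $Ax^*$. For Gaussian $A$ this is a relative radius of order $m^{-3/2}$, and every point of that ball already has the correct signs. Other local results for this family [4], [6], [15] hold in neighborhoods that are unspecified or shrink with the dimension. Constant radii are known for gradient methods and alternating projections when $m\ge Cn$, with $C$ unspecified [7], [20].

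In this paper, we determine the number of real Gaussian measurements needed for convergence from every point of a ball of constant relative radius.

- For RRR and HIO, every ratio $m/n>1$ suffices (Theorem 1). No method can do with less, since $m=n$ measurements do not determine the signal.
- For alternating projections and projected gradient descent, the threshold is $m/n=2$. Below it, they never recover the signal from a nearby start with a wrong sign. For ratios near 1, this failure extends to all starts (Theorem 3).
- As $m/n\to1$, our radius for RRR and HIO is optimal up to logarithms. A slightly larger ball contains starts that require superpolynomial time (Theorem 2).

The separation also holds for cosine measurements of Gaussian signals on random supports, with an inverse polylogarithmic radius (Corollary 1). We do not prove convergence from a random start, and we do not treat complex data.

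Algorithms of other kinds do operate below $m=2n$. Bayes-optimal message passing has a numerically computed threshold near $1.13$ [3]. Linear programming can correct sparse sign errors [5], and lattice reduction solves the noiseless problem at $m=n+1$ [18]. Our subject is the iterations used in practice.

As in the analysis of the perceptron [17], our proof counts mistakes. Douglas-Rachford stores how often each sign has been wrong, and this count eventually forces the sign to flip. Each correction also disturbs the other coordinates, which could start an avalanche of new errors. Because the counts only increase, we can rule this out with a maximal inequality that is uniform in time.

## II. Problem Statement and Previous Algorithms

Let $A\in\mathbb R^{m\times n}$ and $\mathcal M=\{z\in\mathbb R^m:|z|=b\}$. We look for a point of $\operatorname{col}(A)\cap\mathcal M$. Write
$$P=AA^\dagger,\qquad Q=I-P,\qquad s^t=P_{\mathcal M}(z^t)=b\odot\operatorname{sign}(z^t),$$
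where $\operatorname{sign}(0)\in\{\pm1\}$ is chosen arbitrarily. Norms are Euclidean or spectral, and $h_E$ is the vector $h$ with its entries outside $E$ set to zero.

We consider the following algorithms.

- RRR and HIO are instances of
$$z^{t+1}=z^t+\alpha P(s^t-z^t)-\beta Qs^t,\qquad 0<\alpha<2,\quad\beta>0.\tag{1}$$
RRR has $\alpha=\beta$, HIO has $\alpha=1$, and Douglas-Rachford has $\alpha=\beta=1$.
- Projected gradient descent on $\frac12\||z|-b\|^2$ over $\operatorname{col}(A)$ is
$$z^{t+1}=(1-\mu)z^t+\mu Ps^t,\qquad z^0\in\operatorname{col}(A),\quad0<\mu\le1.\tag{2}$$
This is ordinary gradient descent once the columns of $A$ are orthonormalized. The choice $\mu=1$ gives alternating projections, also called Gerchberg-Saxton.
- RAAR [16] is
$$z^{t+1}=Ps^t+\beta Qz^t+(1-2\beta)Qs^t,\qquad0<\beta<1.\tag{3}$$

In the *Gaussian model*, $x^*$ is a fixed unit vector, $A$ has independent $\mathcal N(0,1)$ entries, and $u=Ax^*$. If $m>n$, the only solutions are almost surely $\pm u$ [1]. We set
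$$k=m-n,\qquad\epsilon=k/m,\qquad B(r)=\{z:\|z-u\|\le r\|u\|\}.$$
*With high probability* (w.h.p.) means with probability at least $1-Cm^{-1/2}$. Positive constants $c,C$ may depend on the parameters declared fixed, but not on $m$ or $n$. In particular, the proofs may assume that $m$ is large.

## III. Analysis

We begin with deterministic statements. All proofs are in Section IV.

**Definition 1.** Given $u\in\mathcal M$, coordinate $i$ is *wrong* at time $t$ if $s_i^t\ne u_i$. Let $d_K=\min_{|E|=K}\|b_E\|$ be the norm of the $K$ smallest magnitudes. For a parameter $q\in(0,1]$ and a power of two $K\le m$, let
$$H=Q-qI,\qquad\theta_p=\max_{|I|\le p}\|H_{I,I}\|,\qquad\Theta_K=\theta_2+\theta_4+\theta_8+\dots+\theta_{2K}.$$

Thus $\theta_p/q$ is a restricted isometry constant. The following lemma allows each coordinate to be evaluated at its own worst time.

**Lemma 1.** *Let $0=v^0\le v^1\le\dots\le v^t$ entrywise, all supported on a set $E$ with $|E|\le K$. Then*
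$$\sum_{i\in E}\max_{\tau\le t}(Hv^\tau)_i^2\le\Theta_K^2\|v^t\|^2.$$

*Proof.* See Section IV-A. □

It leads to a mistake bound for (1). Put
$$\Lambda=\frac{\alpha}{1-|1-\alpha|},\qquad\kappa=1+\frac{\alpha(1+\Lambda)}\beta.$$

**Lemma 2.** *Let $u\in\mathcal M$ and $T\ge1$. Suppose that*
$$\Theta_K\le\frac q{4\kappa(\Lambda+\beta)},\qquad R:=\sqrt2\,\|z^0-u\|+\beta T\|Qu\|<\frac{d_K}2.$$
*Let $N_i$ count the times $t<T$ at which coordinate $i$ is wrong in (1), and let $E=\{i:N_i>0\}$. Then*
$$\|b_E\|\le2R,\qquad\|N\odot b\|\le\frac{2(\Lambda+\beta)R}{\beta q}.$$

*Proof.* See Section IV-B. □

For RRR with $\beta\le1$, the first hypothesis holds if $\Theta_K\le q/24$. When $u$ is a solution, $Qu=0$ and $T$ is arbitrary. The lemma then replaces the radius $d_1$ of [14] by $d_K/3$. In the Gaussian model, $K$ can be taken large.

**Lemma 3.** *Fix $\delta\in(0,1)$. In the Gaussian model, w.h.p. $m/2\le\|b\|^2\le2m$ and $\sum_ib_i^{-2}\le m^3$. Suppose also that $k\ge C\log^2m$, and take $q=k/(m-1)$. Then there is a power of two $K\le m/2$ such that w.h.p.*
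$$\Theta_K\le\delta q,\qquad d_K\ge c\Big(\frac\epsilon{\log(e/\epsilon)}\Big)^{3/2}\|b\|.$$

*Proof.* See Section IV-C. □

This gives our main result.

**Theorem 1.** *Fix $\alpha\in(0,2)$ and $\beta>0$. There are $c,C>0$ such that, in the Gaussian model with $m-n\ge C\log^2m$ and*
$$r=c\Big(\frac\epsilon{\log(e/\epsilon)}\Big)^{3/2},$$
*w.h.p. the following hold for iteration (1), simultaneously for all $z^0\in B(r)$.*

1. *We have $s^t=u$ for all but at most $Cm^2$ values of $t$. The iterates converge, $Pz^t\to u$, and*
$$\sum_{t\ge0}\|s^t-u\|^2\le C\|z^0-u\|^2/\epsilon.$$
2. *Suppose the iteration uses magnitudes $\tilde b\ge0$ with $\|\tilde b-b\|\le\nu$, where $0<\nu\le r\|b\|$. Then, for $T=\lceil r\|b\|/\nu\rceil$,*
$$\Big\|\frac1T\sum_{t<T}s^t-u\Big\|\le C\nu/\epsilon.$$

*Proof.* See Section IV-D. □

For a fixed ratio $m/n>1$, the radius is independent of the dimension. The start and the noise may both depend on $A$. Next we show that the exponent $3/2$ is sharp.

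**Theorem 2.** *Fix $\alpha\in(0,2)$ and $\beta>0$. In the Gaussian model with $m>n$, let $C(\epsilon\log m)^{3/2}\le r\le1$. Then w.h.p. $B(r)$ contains a ball of starting points from which (1) has*
$$s^t\ne\pm u\quad\text{for all }t\le\exp(c\,r^{2/3}/\epsilon).$$

*Proof.* See Section IV-E. □

For example, if $m-n=o(n/\log n)$, the worst-case running time over any ball of constant relative radius is superpolynomial.

We now turn to gradient descent.

**Lemma 4.** *Let $u$ be a solution with no zero entries. Suppose $\theta_K\le q/2$ and $(1+\sqrt{2/q})\|z^0-u\|<d_K$. Then (2) always has fewer than $K$ wrong coordinates, and:*

1. *if $q+\theta_K<1/2$ and $s^0\ne u$, then $s^t\ne u$ for all $t$;*
2. *if $q-\theta_K>1/2$, then $z^t\to u$.*

*Proof.* See Section IV-F. □

By Lemma 3 and part 2, gradient descent converges on a ball of constant relative radius for every fixed ratio above 2. Below 2, the opposite holds.

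**Theorem 3.** *Fix $\eta\in(0,1)$. There is $r>0$ such that, in the Gaussian model with $n<m\le(2-\eta)n$, w.h.p. the following holds. For every $\mu\in(0,1]$ and every $z^0\in\operatorname{col}(A)\cap B(r)$ with $s^0\ne u$, iteration (2) has $s^t\ne\pm u$ for all $t$. In particular, it does not converge to a solution.*

*Moreover, there is an absolute constant $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, the conclusion holds for every $z^0\in\operatorname{col}(A)$ with $s^0\ne\pm u$.*

*Proof.* See Section IV-G. □

To compare the algorithms, fix a ratio in $(1,2)$. Take a unit vector $x^0$, independent of $A$, at a small constant angle $\phi>0$ from $x^*$. The signs of $Ax^0$ are all correct with probability $(1-\phi/\pi)^m$. Hence w.h.p. RRR and HIO succeed from $Ax^0$, while (2) fails from the same point.

The undamped memory in (1) matters. RAAR discounts this memory, and the next lemma shows that it cannot reach all ratios above 1 with a fixed parameter.

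**Lemma 5.** *Let $u$ be a solution with no zero entries, and suppose $\max_iQ_{ii}<(1-\beta)/(2\beta)$. Then (3) has a fixed point with exactly one wrong coordinate, within distance $2d_1/(1-\beta)$ of $u$.*

*Proof.* See Section IV-H. □

In the Gaussian model with fixed $\epsilon$, Lemma 3 gives $\max_iQ_{ii}\le2q$ w.h.p., so the hypothesis holds when $\epsilon$ is small.

Finally, we consider the cosine transform, which is the Fourier transform of symmetric signals.

**Corollary 1.** *Fix $\alpha\in(0,2)$, $\beta>0$ and $\eta\in(0,1/2)$, and let $1+\eta\le m/n\le2-\eta$. Let $A$ consist of a uniformly random set of $n$ columns of the $m\times m$ orthogonal DCT-II matrix. Let $u=Ax^*$, with $x^*\sim\mathcal N(0,I_n)$ independent of $A$, and let $r=(\log m)^{-11}$. With probability tending to one:*

- *from every $z^0\in B(r)$, iteration (1) has $s^t=u$ for all large $t$;*
- *from every $z^0\in\operatorname{col}(A)\cap B(r)$ with $s^0\ne u$, iteration (2) has $s^t\ne\pm u$ for all $t$.*

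*Proof.* See Section IV-I. □

## IV. Proofs

We use two standard facts about a $k\times p$ standard Gaussian matrix $G$; see [19]. Each holds with probability at least $1-2e^{-a^2/2}$.

- **(G1)** If $k\le p$, its singular values lie within $\sqrt k+a$ of $\sqrt p$.
- **(G2)** For a fixed finite set $\mathcal T$ of unit vectors, $\max_{h\in\mathcal T}\|Gh\|\le\sqrt k+w(\mathcal T)+a$. Here $w(\mathcal T)=\mathbb E\max_{h\in\mathcal T}\langle g,h\rangle$, with $g$ standard Gaussian.

In the Gaussian model, $u\sim\mathcal N(0,I_m)$. Given $u$, the range of $Q$ is a uniformly random $k$-dimensional subspace of $u^\perp$. We may therefore realize it as the row space of
$$G=G_0\Pi,\qquad\Pi=I-uu^T/\|u\|^2,\tag{4}$$
where $G_0$ is $k\times m$ standard Gaussian and independent of $u$. The singular values of $G$ are distributed as those of a $k\times(m-1)$ Gaussian matrix, and $\|Qh\|\le\|Gh\|/\sigma_{\min}(G)$ for all $h$.

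### A. Proof of Lemma 1

We reduce the claim to triangular truncation, and then use the dyadic decomposition of Rademacher and Menshov; see [13].

For $i\in E$, let $\tau_i$ attain the maximum. For $\lambda\in(0,1)$ and $j\in E$, let $c_j(\lambda)$ be the first $\tau$ with $v_j^\tau>\lambda v_j^t$, or $\infty$ if there is none. By monotonicity,
$$v_j^\tau=v_j^t\int_0^1\mathbf 1\{c_j(\lambda)\le\tau\}\,d\lambda.$$
Consequently,
$$\big((Hv^{\tau_i})_i\big)_{i\in E}=\int_0^1H^\lambda v^t\,d\lambda,\qquad H^\lambda_{ij}=H_{ij}\mathbf 1\{c_j(\lambda)\le\tau_i\}\quad(i,j\in E).$$
It suffices to prove $\|H^\lambda\|\le\Theta_K$.

Put all rows and columns in one list, ordered by their times $\tau_i$ and $c_j(\lambda)$, with columns first in ties. Pad the list to length $2K$. The entry $(i,j)$ is retained exactly when column $j$ precedes row $i$. In that case, there is a unique dyadic interval of the list with column $j$ in its left half and row $i$ in its right half.

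An interval of length $p$ thus contributes a full block $H_{I,J}$ with $|I|,|J|\le p/2$. This block is a submatrix of $H_{I\cup J,I\cup J}$, so its norm is at most $\theta_p$. Different intervals of length $p$ use disjoint rows and disjoint columns, so the sum of their blocks also has norm at most $\theta_p$. Summing over $p=2,4,\dots,2K$ completes the proof.

### B. Proof of Lemma 2

Changing the signs of coordinates leaves $\theta_p$ unchanged, so assume $u=b$. A wrong coordinate then has $z_i^t\le0$. Write $s^t=b-2f^t$, where $f_i^t=b_i$ if $i$ is wrong and $f_i^t=0$ otherwise. Define
$$w=z^0-b,\qquad v^t=\sum_{\tau<t}f^\tau,\qquad g^t=\alpha\sum_{\tau<t}(1-\alpha)^{t-1-\tau}f^\tau.$$
The vectors $v^t$ are nondecreasing, $v^T=N\odot b$, and $|g_i^t|\le\Lambda b_i$.

Applying $P$ and $Q$ to (1) and solving the two recursions gives
$$P(z^t-b)=(1-\alpha)^tPw-2Pg^t,\qquad Q(z^t-b)=Qw-\beta tQb+2\beta Qv^t.\tag{5}$$
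Since $Q=qI+H$ and $P=(1-q)I-H$, we obtain
$$z^t=b+w^t+2\beta qv^t-2(1-q)g^t+2H(\beta v^t+g^t),\tag{6}$$
where $w^t=(1-\alpha)^tPw+Qw-\beta tQb$. For $t\le T$,
$$|w_i^t|\le\omega_i:=|(Pw)_i|+|(Qw)_i|+\beta T|(Qb)_i|,\qquad\|\omega\|\le R.$$
Summation by parts also gives
$$g^t=\alpha v^t-\alpha^2\sum_{\tau=1}^{t-1}(1-\alpha)^{t-1-\tau}v^\tau.\tag{7}$$

Let $E_t$ be the set of coordinates that are wrong at some time before $t$. We claim that if $t\le T$, $E_t\subset F\subset E_{t+1}$ and $|F|\le K$, then
$$\|b_F\|\le2R,\qquad\|v^t\|\le\frac{2(\Lambda+\beta)R}{\beta q}.\tag{8}$$

To see this, set $M_i=\max_{\tau\le t}|(Hv^\tau)_i|$ and $\xi_i=\omega_i+2\beta\kappa M_i$. By (7), $|(Hg^\tau)_i|\le\alpha(1+\Lambda)M_i$ for $\tau\le t$. Hence (6) yields
$$z_i^\tau\ge b_i+2\beta qv_i^\tau-2(1-q)g_i^\tau-\xi_i,\qquad\tau\le t.\tag{9}$$

For $i\in F$, apply (9) at the first time $\tau$ at which $i$ is wrong. There $v_i^\tau=g_i^\tau=0$ and $z_i^\tau\le0$, so
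$$b_i\le\xi_i.\tag{10}$$

For $i\in E_t$, apply (9) at the last time $\tau<t$ at which $i$ is wrong. Since $v_i^t=v_i^\tau+b_i$, we get
$$2\beta qv_i^t\le\xi_i+(2\Lambda-1+2\beta q)b_i\le2(\Lambda+\beta)\xi_i.\tag{11}$$
The second inequality uses (10), $\Lambda\ge1$ and $q\le1$.

Outside $E_t$ we have $v_i^t=0$. Lemma 1 and (11) therefore give
$$\|\xi_F\|\le R+2\beta\kappa\Theta_K\|v^t\|\le R+\frac{2\kappa(\Lambda+\beta)\Theta_K}q\|\xi_F\|\le R+\frac12\|\xi_F\|.$$
Thus $\|\xi_F\|\le2R$, and (8) follows from (10) and (11).

Suppose $|E_T|\ge K$. Choose $t<T$ with $|E_t|<K\le|E_{t+1}|$, and an intermediate set $F$ of size exactly $K$. Then (8) gives $d_K\le2R$, a contradiction. So $|E_T|<K$, and (8) with $t=T$ and $F=E_T$ proves the lemma.

### C. Proof of Lemma 3

The bounds on $\|b\|^2$ follow from chi-squared concentration. The density of $b_i$ is at most 1, so $\min_ib_i\ge m^{-3/2}$ except with probability $m^{-1/2}$. Moreover,
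$$\mathbb E\sum_ib_i^{-2}\mathbf 1\{b_i\ge m^{-3/2}\}\le m^{5/2}.$$
Markov's inequality now gives the bound on $\sum_ib_i^{-2}$.

To bound $\theta_p$, we use the net argument of [2]. Condition on $u$. For a fixed $h$ and $0<a\le1$, the concentration of random projections [8, Lemma 2.2] gives
$$\mathbb P\big(|\langle h,(Q-q\Pi)h\rangle|>aq\|\Pi h\|^2\big)\le2e^{-ka^2/12}.$$
Let $\ell_p=p\log(em/p)$, and suppose $72\ell_p\le k$. Choose a $1/4$-net of the unit sphere on each support of size $p$. In total, these nets need at most $\binom mp9^p\le e^{4\ell_p}$ points. With $a=\sqrt{72\ell_p/k}$, we get
$$\max_{|I|=p}\|(Q-q\Pi)_{I,I}\|\le2aq$$
except with probability $2e^{-2\ell_p}$.

Since $\mathbb Ee^{\|u_I\|^2/4}=2^{p/2}$, a union bound gives $\max_{|I|=p}\|u_I\|^2\le16\ell_p$ except with probability $e^{-2\ell_p}$. Using $\|u\|^2\ge m/2$, we conclude that
$$\theta_p\le2aq+32q\ell_p/m\le50q\sqrt{\ell_p/k}.$$
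For $2\le p\le m$ we have $\ell_p\ge2\log m$. These bounds therefore hold w.h.p. for all admissible $p\ge2$ at once.

For $2p\le m$ we have $\ell_{2p}/\ell_p\ge2/(1+\log2)>1$. Summing a geometric series gives $\Theta_K\le Cq\sqrt{\ell_{2K}/k}$. Take the largest power of two $K\le m/2$ with $\ell_{2K}\le c_0\delta^2k$, where $c_0$ is a small absolute constant. Then $\Theta_K\le\delta q$.

For $p=c'k/\log(e/\epsilon)$ with $0<c'<1$, we have $\ell_p\le c'k(2+\log(1/c'))$. Taking $c'$ small shows that $K\ge ck/\log(e/\epsilon)$. In particular, the assumption on $k$ ensures $K\ge2\log m$.

Finally, the probability that at least $K/2$ magnitudes are below $K/(20m)$ is at most
$$\binom m{K/2}\Big(\frac K{20m}\Big)^{K/2}\le(e/10)^{K/2}\le1/m.$$
Outside this event, $d_K\ge K^{3/2}/(30m)$, which proves the last claim.

### D. Proof of Theorem 1

Apply Lemma 3 with $\delta=1/(4\kappa(\Lambda+\beta))$, and note that $q\ge\epsilon$. Put $\rho=r\|b\|$, and choose the constant in $r$ so that $(8+4\beta)\rho\le d_K$.

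For part 1, Lemma 2 applies for every $T$, with $R=\sqrt2\|z^0-u\|$. Letting $T\to\infty$, its bounds hold for the total mistake counts $N$. By Cauchy-Schwarz,
$$\sum_iN_i\le\|N\odot b\|\Big(\sum_ib_i^{-2}\Big)^{1/2}\le\frac{Cr\sqrt m}\epsilon\,m^{3/2}\le Cm^2,$$
and
$$\sum_t\|s^t-u\|^2=4\sum_iN_ib_i^2\le4\|N\odot b\|\,\|b_E\|\le CR^2/\epsilon.$$
After the last mistake, $Qz^t$ is constant and $Pz^t-u$ is multiplied by $1-\alpha$ at each step. This proves convergence.

For part 2, let $\tilde u=\tilde b\odot\operatorname{sign}(u)$. Then $\|\tilde u-u\|\le\nu$ and $\|Q\tilde u\|\le\nu$. The $K$ smallest entries of $\tilde b$ have norm at least $d_K-\rho$. Since $T\nu\le2\rho$, the quantity $R$ for $\tilde u$ satisfies
$$R\le(2\sqrt2+2\beta)\rho<(d_K-\rho)/2.$$
Lemma 2 therefore applies, and gives
$$\Big\|\sum_{t<T}(s^t-\tilde u)\Big\|=2\|N\odot\tilde b\|\le C\rho/\epsilon.$$
Divide by $T\ge\rho/\nu$ and add $\|\tilde u-u\|$.

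### E. Proof of Theorem 2

We find a wrong sign pattern with a tiny residual by the pigeonhole principle. Let $L=\lfloor r^{2/3}m/16\rfloor$, and let $F$ index the $L$ smallest magnitudes. By the hypothesis, $L\ge C'k\log m$, with $C'$ as large as we wish.

We have $\mathbb P(b_i\le8L/m)\ge3L/m$. Chernoff's bound thus gives $d_L\le8L^{3/2}/m$ w.h.p., and hence $3d_L\le r\|b\|$. Since $k\le m/16$, fact (G1) shows that w.h.p. the singular values of $G$ in (4) lie in $[\sqrt m/2,2\sqrt m]$.

Condition on $b$. Let $G_F$ be the $k\times L$ submatrix indexed by $F$, and regard $b_F$ as a vector in $\mathbb R^L$. The true sign pattern $\sigma^*$ on $F$ is uniform on $\{\pm1\}^L$. Given $u$, the rows of $G_F$ are independent centered Gaussians with covariance
$$\Pi_{F,F}\preceq I,\qquad\det\Pi_{F,F}=1-d_L^2/\|b\|^2\ge1/2.$$
The joint density of $(\sigma^*,G_F)$ is therefore at most $2^{k/2}$ times that of a uniform sign vector and an independent standard Gaussian matrix.

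Let $\gamma=3\cdot2^{-L/(2k)}\le1$ and $D=2\sqrt m\,d_L$. Call $\sigma\in\{\pm1\}^L$ *isolated* if
$$\|G_F((\sigma-\sigma')\odot b_F)\|>\gamma D\quad\text{for all }\sigma'\ne\sigma.$$
When $\|G_F\|\le2\sqrt m$, all the points $G_F(\sigma\odot b_F)$ lie in a $k$-dimensional ball of radius $D$. By comparing volumes, at most $(3/\gamma)^k=2^{L/2}$ patterns are isolated. So the probability that this norm bound holds and $\sigma^*$ is isolated is at most $2^{(k-L)/2}$.

Thus w.h.p. there is $s'\in\mathcal M\setminus\{\pm u\}$, equal to $u$ outside $F$, with
$$\|s'-u\|\le2d_L,\qquad\|Qs'\|=\|Q(s'-u)\|\le4\gamma d_L.$$

The ball $\|z^0-s'\|\le d_1/2$ lies in $B(r)$. Start in this ball. As long as all earlier sign patterns equal $s'$, the computation (5), with $s'$ as the reference point, gives
$$\|z^t-s'\|\le d_1/2+\beta t\|Qs'\|.$$
By induction, $s^t=s'$ for all $t<d_1/(8\beta\gamma d_L)$. Lemma 3 gives $d_1\ge m^{-3/2}$ and $d_L\le\sqrt{2m}$ w.h.p. Hence
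$$\frac{d_1}{8\beta\gamma d_L}\ge\frac{2^{L/(2k)}}{34\beta m^2}>2^{L/(4k)}\ge\exp(c\,r^{2/3}/\epsilon).$$

### F. Proof of Lemma 4

Let $D_t=\|z^t-s^t\|$. Since $Ps^t$ is the point of $\operatorname{col}(A)$ nearest to $s^t$,
$$D_{t+1}\le\|z^{t+1}-s^t\|\le D_t\le\|z^0-u\|.$$

We show by induction that $\|z^t-u\|<d_K$. Let $W$ be the wrong set at time $t$. Since $\|b_W\|\le\|z^t-u\|$, the induction hypothesis gives $|W|<K$. For $h=s^t-u=-2u_W$, we then have
$$\tfrac q2\|h\|^2\le\|Qh\|^2=\|Q(s^t-z^t)\|^2\le D_t^2.$$
Therefore $\|z^{t+1}-u\|\le D_t+\|h\|\le(1+\sqrt{2/q})\|z^0-u\|<d_K$.

For part 1, note that $\langle u_W,z^t\rangle\le0$. Hence
$$\langle u_W,z^{t+1}\rangle\le\mu\langle u_W,u-2Pu_W\rangle=\mu\big(2\|Qu_W\|^2-\|u_W\|^2\big).\tag{12}$$
This inequality holds wherever $z^t$ lies. If $W\ne\emptyset$ and $q+\theta_K<1/2$, its right side is negative. Some coordinate of $W$ is then still wrong at time $t+1$.

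For part 2, let $p=1-q+\theta_K<1/2$. The definition of $W$ gives $\|h\|^2\le2\langle h,z^t-u\rangle$. Since $z^t-u\in\operatorname{col}(A)$,
$$\|Ph\|^2\le p\|h\|^2\le2p\|Ph\|\,\|z^t-u\|.$$
As $z^{t+1}-u=(1-\mu)(z^t-u)+\mu Ph$, the error contracts by the factor $1-\mu(1-2p)<1$.

### G. Proof of Theorem 3

We prove the global statement first. By (12), applied to both $u$ and $-u$, it suffices to show that
$$\|Qh\|<1/\sqrt2\quad\text{for all }h\in\mathcal T=\{u_W/\|u_W\|:W\ne\emptyset\}.\tag{13}$$

W.h.p. the sets $I_1=\{i:b_i\ge1\}$ and $I_2=\{i:b_i\le1/8\}$ each have at least $m/20$ elements. Condition on such a $u$. By symmetry, we may replace $u$ by $b$ when computing $w(\mathcal T)$. For a standard Gaussian vector $g$,
$$\max_{W\ne\emptyset}\frac{\langle g,b_W\rangle_+^2}{\|b_W\|^2}=\max_{W\ne\emptyset}\max_{a\ge0}\sum_{i\in W}\big(g_i^2-(g_i-ab_i)^2\big)\le\sup_{a\ge0}\sum_i\big(g_i^2-(g_i-ab_i)^2\big)_+.$$

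The $i$th term on the right is at most $(g_i)_+^2$. If $g_i\in[1,2]$, it falls short of this bound by at least $1/4$ in each of two cases: when $a\ge4$ and $i\in I_1$, and when $a\le4$ and $i\in I_2$.

Let $X_j$ count the $i\in I_j$ with $g_i\in[1,2]$. These are binomial variables with means of order $m$. By Jensen's inequality,
$$w(\mathcal T)^2\le m/2-\tfrac14\mathbb E\min(X_1,X_2)\le(1/2-c_1)m$$
for an absolute constant $c_1>0$.

For unit $h$, we have $\|Gh\|\le\|G_0h\|+\|G_0u\|/\|u\|$. Apply (G2) to $\mathcal T$ and to $\{u/\|u\|\}$, and apply (G1) to $G$, each with $a=\sqrt{\epsilon_0m}$. If $\epsilon\le\epsilon_0$, then w.h.p.
$$\max_{h\in\mathcal T}\|Qh\|\le\frac{\sqrt{1/2-c_1}+4\sqrt{\epsilon_0}}{\sqrt{1-1/m}-2\sqrt{\epsilon_0}}.$$
This proves (13) for small $\epsilon_0$. It also proves the local statement in this range, because $s^0\ne-u$ on $B(r)$ when $r<1$.

In the remaining range, $\epsilon_0<\epsilon\le1/2-\eta/4$. Lemma 3 with $\delta=\eta/8$ gives, w.h.p.,
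$$\theta_K\le q/2,\qquad q+\theta_K<1/2,\qquad d_K\ge c\|b\|.$$
Since $q\ge\epsilon_0$, Lemma 4 applies on a ball $B(r)$ with $r$ depending only on $\eta$. It shows that the wrong set is always nonempty and has fewer than $m/2$ elements. Hence $s^t\ne\pm u$ for all $t$.

Finally, $u$ almost surely has no zero entries, so convergence to $\pm u$ would force $s^t=\pm u$ eventually.

### H. Proof of Lemma 5

Choose $i$ with $b_i=d_1$, and let $s'$ be $u$ with its $i$th sign reversed. Put $\lambda=\beta/(1-\beta)$ and $z=s'-\lambda Qs'$. Since $Q$ is positive semidefinite, $|Q_{ji}|\le\max_lQ_{ll}$. So for every $j$,
$$|z_j-s'_j|=2\lambda d_1|Q_{ji}|<d_1.$$
Hence $P_{\mathcal M}(z)=s'$. Substituting in (3) and using $\lambda(1-\beta)=\beta$ shows that $z$ is fixed. Finally, $\|z-u\|\le2(1+\lambda)d_1=2d_1/(1-\beta)$.

### I. Proof of Corollary 1

We use the following restricted isometry theorem [12, Section 12.6]. Let $V$ be an $m\times m$ orthogonal matrix with entries bounded in modulus by $\sqrt{2/m}$. Choose a uniformly random set of $k$ rows, and multiply them by $\sqrt{m/k}$. If $k\ge C\delta^{-2}p\log^4m$, then with probability tending to one, the resulting matrix preserves the squared norms of all $p$-sparse vectors to within a factor $1\pm\delta$.

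Apply this to the transposed cosine matrix and the $k$ unused columns, with $q=k/m$ and $\delta=c_0/\log m$. We obtain a power of two $K$, of order $m/\log^6m$, with $\theta_{2K}\le\delta q$. Thus $\Theta_K\le\delta q\log_2(2K)$. For small $c_0$ and large $m$, the conditions on $\Theta_K$ and $\theta_K$ in Lemma 2 and in part 1 of Lemma 4 hold.

Given such an $A$, each $u_i$ is a centered Gaussian with variance $P_{ii}\ge1-q-\theta_1\ge1/2$. The expected number of magnitudes below $(\log m)^{-7}$ is therefore at most $2m(\log m)^{-7}=o(K)$. By Markov's inequality, with probability tending to one,
$$d_K\ge(\log m)^{-7}\sqrt{K/2}\ge c\sqrt m\,(\log m)^{-10}.$$
Also, $\|u\|=\|x^*\|\le2\sqrt m$ with probability tending to one, and $u$ almost surely has no zero entries. Lemmas 2 and 4 now apply throughout $B(r)$. The first bounds the total number of mistakes of (1), and the second gives the claim for (2).
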